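# State Entropy Regularization Is Exactly Robust for Every Number of Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularizing reinforcement learning (RL) with the entropy of the state distribution is known to solve a reward-robust problem. That equivalence requires the exact entropy, which amounts to infinitely many rollouts, and for estimated entropy only lower bounds with an error term were available. In this paper, we prove an exact equivalence for every number $n\ge2$ of rollouts. The uncertainty set is explicit, independent of the policy and the dynamics, and as large as possible. It strictly contains the known log-sum-exp set, which is the case $n=\infty$. Concavity of the entropy does not explain this result: we characterize the smooth separable regularizers that keep an exact duality under sampling, and many concave ones do not. We also replace the known lower bound under kernel uncertainty by the exact robust value, and determine how many rollouts are needed to approach the infinite-rollout optimum.

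## 1 Introduction

A policy trained in one environment is often deployed in a slightly different one. Robust RL prepares for this by optimizing the worst return over a set of models, while practitioners more often add a regularizer to the nominal objective. The two approaches are closely related, since a regularizer can act as an adversary that perturbs the reward [2, 3, 4] or the dynamics [5].

Ashlag et al. [1] established this connection for state entropy. Their main theorem identifies the regularized objective with the worst-case return over a log-sum-exp set of rewards. An agent, however, computes the entropy from a batch of $n$ rollouts, and the expectation of this estimate is a different objective with different optimal policies [10, 11, 12]. For finite $n$, the guarantee in [1] is an inequality that loses roughly $\sqrt{S/n}$, where $S$ is the number of states. It is vacuous when there are fewer rollouts than states. This raises a question: is the finite-rollout objective the value of any robust RL problem, and if so, of which one?

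Applying the known duality to each batch does not answer this, because the resulting adversary sees all the rollouts before choosing the reward. Our adversary commits in advance. It lets the reward at a state depend on how long the current rollout has already spent there, as with a resource that wears out.

Our contributions are the following.

- Section 3 gives exact robustness guarantees.
  - In Section 3.1, we extend the duality of [1] from $n=\infty$ to every $n\ge2$, with an explicit worst-case reward and a saddle point. We show that the uncertainty sets are maximal and strictly nested in $n$, and we derive a certificate whose error does not depend on $S$.
  - In Section 3.2, we compute the kernel-robust value that [1] bounds from below.
- Section 4 marks the limits of the duality.
  - A smooth separable regularizer keeps it if and only if its negative second derivative is a Laplace transform. Nearest-neighbor bonuses can lose it (Section 4.1).
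  - The adversary needs memory (Section 4.2), and of order $S/\zeta$ rollouts are necessary and sufficient to come within $\alpha\zeta$ of the infinite-rollout optimum at temperature $\alpha$ (Section 4.3).

Section 5 discusses earlier work, and Appendix A contains the proofs.

## 2 Preliminaries

**Notation.** We write $\Delta_{\mathcal S}$ for the probability simplex on $\mathcal S$, $\mathcal H$ for Shannon entropy, $h$ for binary entropy, and $\mathrm{LSE}(u)=\log\sum_se^{u(s)}$. The Gibbs formula states that $\mathrm{LSE}(u)=\max_{z\in\Delta_{\mathcal S}}\{\langle z,u\rangle+\mathcal H(z)\}$.

**Standard RL.** A finite MDP has states $\mathcal S$ with $S=|\mathcal S|\ge2$, actions $\mathcal A$, kernel $P$, reward $r$, initial law $\mu$ and discount $\gamma\in(0,1)$. The class $\Pi$ contains all randomized history-dependent policies. A rollout has *visitation vector* and return
$$X(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\mathbf 1\{s_t=s\},\qquad G=(1-\gamma)\sum_{t\ge0}\gamma^tr(s_t,a_t).$$
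Let $\nu^\pi$ be the law of $X\in\Delta_{\mathcal S}$ under $\pi$, and put $d^\pi_P=\mathbb E_\pi X$ and $\mathcal J(\pi)=\mathbb E_\pi G$.

A *mixture* draws a policy at time zero and then follows it. Averaging over the posterior of the draw given the history turns it into a member of $\Pi$. This posterior does not involve the dynamics, so in every environment the trajectory law of a mixture is the mixture of the trajectory laws.

**Robust RL.** A *perturbation* is a function $c:\mathcal S\times(0,1]\to\mathbb R$ that is integrable in its second argument. At step $t$, the mass accumulated at $s_t$ grows from some value $y$ to $y+(1-\gamma)\gamma^t$. The agent receives $r(s_t,a_t)$ minus the average of $c(s_t,\cdot)$ over this interval. The perturbed reward thus depends only on the current rollout up to time $t$, and the perturbed return is
$$\mathcal J(\pi,c)=\mathcal J(\pi)-\mathbb E_\pi I_c(X),\qquad I_c(x):=\sum_s\int_0^{x(s)}c(s,y)\,dy .$$
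We call $c$ *memoryless* if it does not depend on $y$. The perturbed reward is then $r(s,a)-c(s)$.

**Entropy-regularized RL.** For a law $\nu$ on $\Delta_{\mathcal S}$ and independent $Z_i\sim\nu$, let
$$\mathcal H_n(\nu)=\mathbb E\,\mathcal H\Big(\frac{Z_1+\dots+Z_n}{n}\Big),\qquad \mathcal H_\infty(\nu)=\mathcal H(\mathbb EZ_1).$$
Then $\mathcal H_n(\pi):=\mathcal H_n(\nu^\pi)$ is the expected entropy of the empirical state distribution $\hat d_n$ of $n$ rollouts. Fix a temperature $\alpha>0$ and a budget $\epsilon>0$. Up to an additive constant, the regularized objective is
$$V_n(\pi):=\mathcal J(\pi)+\alpha\big(\mathcal H_n(\pi)-\log S\big)-\epsilon .$$

## 3 Robustness with Finitely Many Rollouts

We first identify the reward-robust problem solved by $V_n$ and study its dependence on $n$. We then turn to kernel uncertainty.

### 3.1 Reward-Robustness

For $n=\infty$, the uncertainty set is
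$$\mathcal C_\infty=\{c\text{ memoryless}:\ \mathrm{LSE}(c/\alpha)\le\epsilon/\alpha+\log S\}.$$
For finite $n\ge2$, let $\mathcal W$ consist of all families $w=(w_s)_{s\in\mathcal S}$ of measurable functions on $(0,\infty)$ with $e^{-t}\le w_s(t)\le1$. Each $w$ determines a perturbation and a price:
$$\ell_w(s,y)=\int_0^\infty\big(e^{-t}-w_s(t)e^{-ty/n}\big)\frac{dt}t,\qquad
B_n(w)=\sum_s\int_0^\infty\Big(1-nw_s(t)+(n-1)w_s(t)^{\frac n{n-1}}\Big)\frac{dt}{t^2}.$$
Define
$$\mathrm{LSE}_n(u)=\inf_{w\in\mathcal W}\Big\{B_n(w)-1+\max_{x\in\Delta_{\mathcal S}}I_{u-\ell_w}(x)\Big\},\qquad
\mathcal C_n=\{c:\ \mathrm{LSE}_n(c/\alpha)\le\epsilon/\alpha+\log S\}.$$
The set $\mathcal C_n$ depends only on $\mathcal S,n,\alpha$ and $\epsilon$.

**Theorem 3.1.** *For every $n\in\{2,3,\dots,\infty\}$, every finite MDP and every $\pi\in\Pi$,*
$$\inf_{c\in\mathcal C_n}\mathcal J(\pi,c)=\mathcal J(\pi)+\alpha\big(\mathcal H_n(\pi)-\log S\big)-\epsilon. \tag{1}$$
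*For finite $n$, the following also hold.*

1. *With independent $X_2,\dots,X_n\sim\nu^\pi$, the infimum is attained by*
$$c^\pi(s,y)=\alpha\,\mathbb E\log\Big(S\,\frac{y+X_2(s)+\dots+X_n(s)}n\Big)+\epsilon+\alpha(1-b_n),$$
*where $b_n=(n-1)\big(\log\frac n{n-1}+\mathcal H_{n-1}(\pi)-\mathcal H_n(\pi)\big)$.*
2. *The objective $V_n$ has a maximizer in $\Pi$. Every maximizer $\pi^\ast$ forms a saddle point with $c^\ast=c^{\pi^\ast}$:*
$$\mathcal J(\pi,c^\ast)\le\mathcal J(\pi^\ast,c^\ast)\le\mathcal J(\pi^\ast,c)\qquad(\pi\in\Pi,\ c\in\mathcal C_n).$$
3. *All maximizers share the same $c^\ast$ and, for each $s$, the same law of $X(s)$.*

The case $n=\infty$ is Theorem 3.1 of [1], whose set consists of the rewards $\tilde r$ with $r^\pi-\tilde r^\pi\in\mathcal C_\infty$. Here $r^\pi(s)=\sum_a\pi(a|s)r(s,a)$ for a stationary policy. The finite cases are new.

The proof is in Appendices A.1 and A.2. Conjugacy in the space of occupancies cannot be used, since $\mathcal H_n$ is not a function of the occupancy (Section 4.2). Instead, we express $\mathcal H_n$ through $n$-th powers of single-rollout Laplace transforms and linearize each power. Table 1 compares the regimes.

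| Rollouts | Uncertainty set | Worst-case perturbation, up to a constant |
|---|---|---|
| $n=1$ (immediate) | one perturbation suffices | $\alpha\log y$ |
| $2\le n<\infty$ (this paper) | $\mathrm{LSE}_n$ constraint | $\alpha\,\mathbb E\log\frac{y+X_2(s)+\dots+X_n(s)}n$ |
| $n=\infty$ [1] | $\mathrm{LSE}$ constraint | $\alpha\log d^\pi_P(s)$ |

*Table 1: The adversary gives weight $1/n$ to the current rollout and the remaining weight to the typical behavior of the policy.*

We next describe how the sets change with $n$.

**Theorem 3.2 (Dependence on $n$).** *Let $2\le n<\infty$.*

1. *$\mathrm{LSE}_n(u)=\max_\nu\{\mathbb E_\nu I_u+\mathcal H_n(\nu)\}$, where $\nu$ ranges over laws on $\Delta_{\mathcal S}$. For memoryless $u$, this equals $\mathrm{LSE}(u)$.*
2. *The set $\mathcal C_n$ is maximal: if $c\notin\mathcal C_n$, then $\mathcal J(\pi,c)<V_n(\pi)$ for some MDP on $\mathcal S$ and some policy $\pi$.*
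3. *We have $\mathcal C_2\supsetneq\mathcal C_3\supsetneq\dots\supset\mathcal C_\infty$, and*
$$\bigcap_{2\le n<\infty}\mathcal C_n=\{c:\ I_c\le I_{c'}\text{ on }\Delta_{\mathcal S}\text{ for some }c'\in\mathcal C_\infty\}.$$

The enlargement is substantial. One member of $\mathcal C_n$ charges at least $\epsilon+\alpha\log\frac S{en}$ to every rollout that stays in a single state, whichever state that is. A member of $\mathcal C_\infty$ can charge this much at no more than $en$ states. This example and the theorem are proved in Appendix A.3.

Since (1) has no bias term, one batch certifies robustness against the larger set.

**Corollary 3.3.** *Fix $\pi$, a finite $n\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\min_{c\in\mathcal C_n}\mathcal J(\pi,c)\ge\mathcal J(\pi)+\alpha\Big(\mathcal H(\hat d_n)-\log S-\log\frac{e^2n}{1-\gamma}\sqrt{\frac{\log(1/\delta)}{2n}}\Big)-\epsilon .$$

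By comparison, Corollary A.1 of [1] covers $\mathcal C_\infty$ with an error of order $\sqrt{S/n}\,\log(Sn)$.

### 3.2 Exact Value under Kernel Uncertainty

Let $\pi$ be stationary, with $d=d^\pi_P$ positive on $\mathcal S$. Ashlag et al. consider the set
$$\mathcal P^\pi=\Big\{\tilde P:\ \frac1S\sum_s\big(d(s)/d^\pi_{\tilde P}(s)\big)^{1/\alpha}\le e^{\epsilon/\alpha}\Big\}.$$
For $r>0$, their Theorem 3.3 bounds the robust return from below by $\exp\big(\mathbb E_\rho\log r+\alpha(\mathcal H(d)-\log S)-\epsilon\big)$, where $\rho(s,a)=d(s)\pi(a|s)$. They leave its tightness open. We compute the value, keeping the initial law $\mu$ fixed. Put $\beta=1/(1+\alpha)$.

**Theorem 3.4.** *For every reward $r$,*
$$\min_{\tilde P\in\mathcal P^\pi}\langle d^\pi_{\tilde P},r^\pi\rangle=\max_{\substack{\eta\in\mathbb R,\ y\in\mathbb R^{\mathcal S}\\ 0\le y\le r^\pi-\eta}}\Big\{\eta+(1-\gamma)\langle\mu,r^\pi-\eta-y\rangle+\frac{e^{-\epsilon}}{S^\alpha}\Big(\sum_s\big(d(s)y(s)\big)^\beta\Big)^{1/\beta}\Big\}.$$
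*For $r>0$, the choice $\eta=0$, $y=r^\pi$ already gives at least the bound of [1].*

The value at that choice is $\mathcal J(\pi)\exp\big(\alpha(R_\beta(q)-\log S)-\epsilon\big)$, where $R_\beta$ is Rényi entropy and $q(s)=d(s)r^\pi(s)/\mathcal J(\pi)$. So this adversary responds to how widely the *collected reward* is spread. For $r\equiv1$, the exact value is $1$, whereas the earlier bound can be arbitrarily close to $e^{-\epsilon}S^{-\alpha}$. The formula depends on the reward, in agreement with the impossibility result of [1, Theorem 4.1]. The proof is in Appendix A.5.

## 4 Limitations of the Finite-Rollout Duality

We now show that the choice of regularizer and the memory of the adversary are both essential. We then quantify the cost of a small batch.

### 4.1 Concavity Is Not Enough

An *environment* consists of history-dependent dynamics and a bounded measurable return on trajectories. An objective on $\Pi$ has a *robust representation* if it is the infimum of the expected return over a policy-independent family of environments. This allows uncertainty in both rewards and kernels. Any such objective is concave along mixtures.

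At $n=\infty$, every continuous concave regularizer has a robust representation [2]. At finite $n$, the condition is much stronger.

**Theorem 4.1.** *Fix a finite $n\ge2$ and $\varphi\in C[0,1]\cap C^2(0,1)$. The objective $\mathcal J(\pi)+\mathbb E\sum_s\varphi(\hat d_n(s))$ has a robust representation in every finite MDP if and only if*
$$-\varphi''(x)=\int_{\mathbb R}e^{-tx}\,m(dt)\qquad(0<x<1)$$
*for some nonnegative measure $m$.*

The proof is in Appendix A.6. Tsallis entropy of order $q>0$ has $-\varphi''(x)=qx^{q-2}$, so it is concave for all $q$. For $q\le2$, this function is a Laplace transform. For $q>2$, it is not log-convex and hence is not one, so the duality fails at every finite $n\ge2$.

The estimator matters as well. Consider the nearest-neighbor bonus $\frac1n\sum_i\log(1+\|y_i-y_i^{\mathrm{NN}}\|)$ used in [1, 13], with one neighbor and one point per rollout. Let the first action select one of two absorbing states at distance $e-1$, and read the point after that step. If the first state is selected with probability $p$, the expected bonus is
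$$f(p)=p(1-p)^{n-1}+(1-p)p^{n-1}.$$
For $n\ge5$, we have $f(1/n)=f(1-1/n)>1/(en)>2^{1-n}=f(1/2)$. The objective is therefore not concave and has no robust representation.

### 4.2 The Adversary Needs Memory

**Proposition 4.2.** *There is a two-state MDP in which, for every finite $n\ge2$, $V_n$ is not a function of the state-action occupancy. In particular, it is not the robust return of any policy-independent set of rewards $\tilde r(s,a)$.*

The proof is in Appendix A.7.

### 4.3 On the Number of Rollouts

An agent with a small batch prepares for a stronger adversary. If only memoryless perturbations occur, this has a cost.

**Theorem 4.3.** *Let $\pi_n$ maximize $V_n$, with $2\le n<\infty$. Then*
$$\sup_\pi V_\infty(\pi)-V_\infty(\pi_n)\le\alpha\log\Big(1+\frac{S-1}n\Big).$$
*For all $S\ge3$, $n$ and $\gamma$, there is a two-action MDP in which the left side equals $\alpha\gamma\log\big(1+\frac{S-2}{en}\big)$.*

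For $\gamma\ge1/2$ and $\zeta\le1$, guaranteeing a loss of at most $\alpha\zeta$ thus takes $\Theta(S/\zeta)$ rollouts. This quantifies the sensitivity to the rollout budget reported in [1]. The proof is in Appendix A.8.

## 5 Related Works

**Robust RL and regularization.** The closest work is [1]. It follows dualities for policy and occupancy regularizers [2, 3, 4, 5]. Related conjugacy arguments appear in convex MDPs [6], non-rectangular reward uncertainty [7] and robust reward shaping [8]. These results concern exact occupancies or policies, so they do not cover $V_n$. Our proof of Theorem 3.4 uses the Lagrangian method familiar from divergence-based robust optimization [14].

**State entropy and finite trials.** Hazan et al. [9] introduced state entropy maximization. Mutti et al. [10, 11] formulated finite-trial objectives and showed the need for non-Markovian policies, and Santos et al. [12] studied discounted versions. These works compare finite with infinite trials or analyze a single trial. We are not aware of an earlier exact robust representation for finite $n\ge2$.

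**Probabilistic tools.** Laplace transforms are a classical tool for comparing expectations of functions of independent sums, notably in the Hoeffding-type inequalities of Bickel and van Zwet [15] and of Christensen and Ressel (see [16, Chapter 7]). The convexity behind Lemma A.1 and the positive-definiteness argument behind Theorem 4.1 come from that circle of ideas. Merhav and Sason [17] applied the integral form of the logarithm to empirical entropy. The concentration and bias estimates in Corollary 3.3 and Theorem 4.3 adapt those of [18] and [19] to rollouts.

## 6 Conclusion

State entropy regularization solves a robust RL problem exactly for every batch size. Sampling changes the adversary, which gains the ability to react to repeated visits within a rollout. Concavity alone does not give this property, and a nearest-neighbor estimator can destroy it. Our results identify the robust problem and its saddle points, but they do not provide an efficient planner for it.

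## A Proofs

Throughout, $K=\epsilon/\alpha+\log S$, so that $V_n=\mathcal J+\alpha(\mathcal H_n-K)$. Let $\psi(x)=x-x\log x$, with $\psi(0)=0$. Then $\mathcal H(z)=\sum_s\psi(z(s))-1$ on $\Delta_{\mathcal S}$.

### A.1 An identity for the sampled entropy

Fix a finite $n\ge2$ and a law $\nu$ on $\Delta_{\mathcal S}$. For independent $Z,Z_2,\dots,Z_n\sim\nu$, put $Y=Z_2+\dots+Z_n$ and
$$L_s(t)=\mathbb Ee^{-tZ(s)/n},\qquad w^\nu_s=L_s^{n-1},\qquad T_\nu(x)=n\,\mathbb E\,\mathcal H\Big(\frac{x+Y}n\Big)-(n-1)\mathcal H_n(\nu).$$
Since $e^{-t/n}\le L_s(t)\le1$, we have $w^\nu\in\mathcal W$. Also $\mathbb E_\nu T_\nu=\mathcal H_n(\nu)$. Expanding the product measure gives
$$\frac d{d\lambda}\mathcal H_n\big((1-\lambda)\nu+\lambda\nu'\big)\Big|_{\lambda=0}=\mathbb E_{\nu'}T_\nu-\mathcal H_n(\nu). \tag{2}$$

**Lemma A.1.** *For every $w\in\mathcal W$,*
$$B_n(w)-1-\mathbb E_\nu I_{\ell_w}-\mathcal H_n(\nu)=\sum_s\int_0^\infty\Big(L_s^n-nw_sL_s+(n-1)w_s^{\frac n{n-1}}\Big)\frac{dt}{t^2}\ \ge0, \tag{3}$$
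*with equality if and only if $w=w^\nu$ almost everywhere. Moreover,*
$$\ell_{w^\nu}(s,y)=\mathbb E\log\frac{y+Y(s)}n,\qquad B_n(w^\nu)-1-I_{\ell_{w^\nu}}(x)=T_\nu(x)\quad(x\in\Delta_{\mathcal S}), \tag{4}$$
*and $B_n(w^\nu)=(n-1)\big(\log\frac n{n-1}+\mathcal H_{n-1}(\nu)-\mathcal H_n(\nu)\big)$.*

*Proof.* We first check integrability. The integrand of $\ell_w$ has absolute value at most $2$ for $t\le1$, and at most $(e^{-t}+e^{-ty/n})/t$ for $t\ge1$. This bound is integrable over $(y,t)\in(0,1]\times(0,\infty)$. A bound of the same form holds for Frullani's integral
$$\log y=\int_0^\infty(e^{-t}-e^{-ty})\frac{dt}t .$$
These bounds justify the uses of Fubini's theorem below. The function $v\mapsto1-nv+(n-1)v^{n/(n-1)}$ is bounded on $[0,1]$ and vanishes to second order at $1$. Since $1-w_s(t)\le t$, the price $B_n(w)$ is finite.

Integrating over $y\in(0,x]$ gives, for $x\in[0,1]$,
$$\psi(x)=\int_0^\infty\big(1-e^{-tx}-txe^{-t}\big)\frac{dt}{t^2},\qquad
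-\int_0^x\ell_w(s,y)\,dy=\int_0^\infty\big(nw_s(t)(1-e^{-tx/n})-txe^{-t}\big)\frac{dt}{t^2}.$$
Let $z=\mathbb EZ$. Taking expectations and using independence,
$$\mathcal H_n(\nu)+1=\sum_s\int_0^\infty\big(1-L_s^n-tz(s)e^{-t}\big)\frac{dt}{t^2}, \tag{5}$$
$$-\mathbb E_\nu I_{\ell_w}=\sum_s\int_0^\infty\big(nw_s(1-L_s)-tz(s)e^{-t}\big)\frac{dt}{t^2}.$$
Adding $B_n(w)$ to the second identity and subtracting (5) gives the equality in (3). The AM–GM inequality, applied to $L_s^n$ and $n-1$ copies of $w_s^{n/(n-1)}$, shows that the integrand is nonnegative. It vanishes exactly when $w_s=L_s^{n-1}$.

Since $w_s^\nu(t)=\mathbb Ee^{-tY(s)/n}$, Frullani's integral gives the first formula in (4). Integrating it in $y$, and using $Y/(n-1)\in\Delta_{\mathcal S}$, we get
$$\begin{aligned}-I_{\ell_{w^\nu}}(x)&=n\sum_s\mathbb E\Big[\psi\Big(\frac{x(s)+Y(s)}n\Big)-\psi\Big(\frac{Y(s)}n\Big)\Big]\\
&=n\,\mathbb E\,\mathcal H\Big(\frac{x+Y}n\Big)+1-(n-1)\Big(\log\frac n{n-1}+\mathcal H_{n-1}(\nu)\Big).\end{aligned}$$
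Averaging over $x\sim\nu$ and using the equality case of (3) gives the value of $B_n(w^\nu)$. Substituting this value gives the second formula in (4). ∎

### A.2 Proof of Theorem 3.1

Let $n$ be finite. By (3), for every $u$, $\nu$ and $w$,
$$\mathbb E_\nu I_u+\mathcal H_n(\nu)\le B_n(w)-1+\mathbb E_\nu I_{u-\ell_w}.$$
Bounding the last expectation by a maximum and minimizing over $w$ yields
$$\mathbb E_\nu I_u+\mathcal H_n(\nu)\le\mathrm{LSE}_n(u). \tag{6}$$
With $u=c/\alpha$ and $\nu=\nu^\pi$, this shows that $\mathcal J(\pi,c)\ge V_n(\pi)$ for all $c\in\mathcal C_n$.

For any law $\nu$, define $u^\nu=\ell_{w^\nu}+K+1-B_n(w^\nu)$. A constant perturbation $\kappa$ has $I_\kappa\equiv\kappa$ on $\Delta_{\mathcal S}$. Choosing $w=w^\nu$ in the definition of $\mathrm{LSE}_n$ therefore gives $\mathrm{LSE}_n(u^\nu)\le K$. Together with (4),
$$\alpha u^\nu\in\mathcal C_n,\qquad I_{u^\nu}=K-T_\nu. \tag{7}$$
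By Lemma A.1, $c^\pi=\alpha u^{\nu^\pi}$. Hence, for every $\pi'\in\Pi$,
$$\mathcal J(\pi',c^\pi)=\mathcal J(\pi')+\alpha\big(\mathbb E_{\pi'}T_{\nu^\pi}(X)-K\big). \tag{8}$$
At $\pi'=\pi$, this equals $V_n(\pi)$. This proves (1) and item 1.

The class $\Pi$ is a countable product of simplices and is compact. Probabilities of finite histories are continuous in $\pi$, and $G$ and $X$ are continuous on the compact space of trajectories. So $V_n$ is continuous and has a maximizer $\pi^\ast$. Mixing $\pi^\ast$ with any $\pi$ and applying (2) gives
$$\mathcal J(\pi)-\mathcal J(\pi^\ast)+\alpha\big(\mathbb E_\pi T_{\nu^{\pi^\ast}}(X)-\mathcal H_n(\pi^\ast)\big)\le0.$$
By (8), this is the left saddle inequality. The right one is item 1.

If $\pi$ is also a maximizer, then $V_n(\pi)\le\mathcal J(\pi,c^\ast)\le V_n(\pi^\ast)=V_n(\pi)$. By (4) and (8), equality holds in (3) for $\nu=\nu^\pi$ and $w=w^{\nu^{\pi^\ast}}$. The two policies therefore have the same continuous functions $L_s$. These determine $c^\ast$ and the law of each $X(s)$, which proves item 3.

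Finally, let $n=\infty$. The Gibbs formula gives $\mathcal J(\pi,c)\ge V_\infty(\pi)$ on $\mathcal C_\infty$. For $z=(1-\lambda)d^\pi_P+\lambda/S$, the perturbation $\alpha(\log z+K)$ lies in $\mathcal C_\infty$, and its return tends to $V_\infty(\pi)$ as $\lambda\downarrow0$. ∎

### A.3 Proof of Theorem 3.2

*Item 1.* The functional $\nu\mapsto\mathbb E_\nu I_u+\mathcal H_n(\nu)$ is weakly continuous, so it attains a maximum $M$ at some $\nu$. Its derivative toward each point mass $\delta_x$ is nonpositive. By (2), this means $I_u(x)+T_\nu(x)\le M$ for all $x$. By (4), the choice $w=w^\nu$ gives $\mathrm{LSE}_n(u)\le M$, and (6) is the reverse inequality.

For memoryless $u$, we have $\mathbb E_\nu I_u=\langle\mathbb EZ,u\rangle$ and $\mathcal H_n(\nu)\le\mathcal H(\mathbb EZ)$, with equality for point masses. The Gibbs formula then gives $M=\mathrm{LSE}(u)$.

*Item 2.* Let $u=c/\alpha$. By item 1, some $\nu$ has $\mathbb E_\nu I_u+\mathcal H_n(\nu)>K$. Take an MDP in which the action names the next state. Let $\pi$ draw $Z\sim\nu$ once and then choose next states independently from $Z$. Then $\mathbb E\|X-Z\|_2^2=O(1-\gamma)$, so $\nu^\pi\to\nu$ weakly as $\gamma\uparrow1$. For $\gamma$ close to $1$, the strict inequality holds for $\nu^\pi$, which means $\mathcal J(\pi,c)<V_n(\pi)$.

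*Item 3.* The mean of $n+1$ vectors is the average of their leave-one-out means, so $\mathcal H_n\le\mathcal H_{n+1}$ by concavity. Item 1 now gives the inclusions.

For strictness, let $z$ be the uniform distribution and let $u=u^{\delta_z}$, constructed with batch size $n$. By (7), $\alpha u\in\mathcal C_n$ and
$$I_u(x)=K-\log S+n\,\mathrm{KL}\Big(z+\frac{x-z}n\,\Big\|\,z\Big).$$
Let $\nu$ be uniform on $\{z+v,z-v\}$, where $v\ne0$ is small and sums to zero. Since $\mathrm{KL}(z+v\|z)=\frac S2\|v\|_2^2+O(\|v\|_2^3)$,
$$\mathbb E_\nu I_u+\mathcal H_{n+1}(\nu)-K=\frac S2\|v\|_2^2\Big(\frac1n-\frac1{n+1}\Big)+O(\|v\|_2^3)>0.$$
Hence $\alpha u\notin\mathcal C_{n+1}$.

The same $u$ gives the example following the theorem. At a vertex $e_s$ of the simplex, $T_{\delta_z}(e_s)\le nh(1/n)\le\log(en)$, so $I_u(e_s)\ge K-\log(en)$. A memoryless $u'$ with $\sum_se^{u'(s)}\le e^K$ reaches this level at no more than $en$ states.

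It remains to find the intersection. By the law of large numbers, $\mathcal H_n\uparrow\mathcal H_\infty$. So a perturbation $\alpha u$ belongs to every $\mathcal C_n$ with finite $n$ if and only if
$$\mathbb E_\nu I_u+\mathcal H(\mathbb E_\nu Z)\le K\quad\text{for all }\nu.$$
This holds if $\alpha u$ is dominated by a member of $\mathcal C_\infty$. Conversely, suppose it holds. Let $\nu$ maximize the left side, and let $z$ now denote its mean. Then $z>0$, since otherwise mixing in a missing vertex with weight $\lambda$ would gain $h(\lambda)-O(\lambda)>0$. Differentiating toward $\delta_x$ gives
$$I_u(x)\le\langle x,\log z\rangle+\mathbb E_\nu I_u+\mathcal H(z)\le\langle x,\log z+K\rangle,$$
and $\alpha(\log z+K)\in\mathcal C_\infty$. ∎

### A.4 Proof of Corollary 3.3

Every visitation vector $x$ is the image of the geometric law $(1-\gamma)\gamma^t$ under $t\mapsto s_t$. Hence $\mathcal H(x)\le h(\gamma)/(1-\gamma)\le\log\frac e{1-\gamma}$. For any $v\in\Delta_{\mathcal S}$,
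$$0\le\mathcal H\Big(\frac{n-1}nv+\frac xn\Big)-\frac{n-1}n\mathcal H(v)\le h(1/n)+\frac{\mathcal H(x)}n\le D:=\frac1n\log\frac{e^2n}{1-\gamma}.$$
Replacing one rollout therefore changes $\mathcal H(\hat d_n)$ by at most $D$. McDiarmid's inequality gives $\Pr\big(\mathcal H(\hat d_n)-\mathcal H_n(\pi)\ge a\big)\le e^{-2a^2/(nD^2)}$. Set the right side equal to $\delta$ and apply (1). ∎

### A.5 Proof of Theorem 3.4

The attainable distributions $d^\pi_{\tilde P}$ form exactly the polytope $Q=\{v\in\Delta_{\mathcal S}:v\ge(1-\gamma)\mu\}$. Indeed, time zero contributes $(1-\gamma)\mu$, and any $v\in Q$ is produced by the kernel whose rows all equal $(v-(1-\gamma)\mu)/\gamma$. We must therefore minimize $\langle v,r^\pi\rangle$ over $Q\cap F$, where
$$F=\Big\{v\in(0,\infty)^{\mathcal S}:\ \sum_s(d(s)/v(s))^{1/\alpha}\le Se^{\epsilon/\alpha}\Big\}.$$
The set $F$ is closed and convex. Since $\epsilon>0$, the point $d\in Q$ lies in its interior. When affine constraints are satisfied at an interior point of the domain, Lagrange duality holds and the dual optimum is attained [20, Theorem 28.2]. The minimum thus equals
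$$\max_{\eta\in\mathbb R,\ \lambda\ge0}\Big\{\eta+(1-\gamma)\langle\mu,\lambda\rangle+\inf_{v\in F}\langle v,y\rangle\Big\},\qquad y=r^\pi-\eta-\lambda.$$

Increasing a coordinate preserves membership in $F$, so the inner infimum is $-\infty$ unless $y\ge0$. For $y\ge0$ and $v\in F$, Hölder's inequality gives
$$\Big(\sum_s(d(s)y(s))^\beta\Big)^{1/\beta}\le\langle v,y\rangle\Big(\sum_s(d(s)/v(s))^{1/\alpha}\Big)^\alpha\le\langle v,y\rangle S^\alpha e^\epsilon .$$
If $y>0$, both steps are equalities for $v(s)\propto d(s)^\beta y(s)^{-\alpha\beta}$, scaled to the boundary of $F$. If $y$ has zero entries, the same formula for the infimum follows by adding $\theta>0$ to every entry and letting $\theta\downarrow0$. This proves the identity.

For $r>0$, Jensen's inequality gives
$$\sum_s(d(s)r^\pi(s))^\beta=\mathbb E_d\,e^{\beta\log r^\pi-(1-\beta)\log d}\ge\exp\big(\beta\,\mathbb E_\rho\log r+(1-\beta)\mathcal H(d)\big).$$
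Raising both sides to the power $1/\beta$ and using $(1-\beta)/\beta=\alpha$ proves the comparison. ∎

### A.6 Proof of Theorem 4.1

Write $\Phi(x)=\sum_s\varphi(x(s))$ and $\Phi_n(\nu)=\mathbb E\,\Phi(\bar Z)$, where $\bar Z$ is the mean of $n$ independent draws from $\nu$. Adding a constant, we may assume that $\varphi(0)=0$.

*Sufficiency.* Let $k_t\ge0$ solve $k_t''(x)=e^{-tx}$ with $k_t(1/2)=k_t'(1/2)=0$. Taylor's formula and Tonelli's theorem give
$$\varphi(x)=\varphi(\tfrac12)+\varphi'(\tfrac12)(x-\tfrac12)-\int k_t(x)\,m(dt)$$
on $(0,1)$, and monotone convergence extends this to the endpoints. Up to terms affine in $\nu$, the quantity $\mathbb Ek_t(\bar Z(s))$ equals $t^{-2}(\mathbb Ee^{-tZ(s)/n})^n$ when $t\ne0$, and $\frac{n-1}{2n}(\mathbb EZ(s))^2$ when $t=0$. Both are convex in $\nu$, so $\Phi_n$ is concave.

Define $T^\varphi_\nu$ as $T_\nu$, with $\Phi$ in place of $\mathcal H$. Concavity and the analogue of (2) give $\Phi_n(\nu')=\min_\nu\mathbb E_{\nu'}T_\nu^\varphi$. The nominal dynamics, with the returns $G+T^\varphi_\nu(X)$ as $\nu$ ranges over all laws, form a robust representation.

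*Necessity.* For a finitely supported law $p$ on $(0,1)$, let $g(p)$ be the expectation of $\varphi$ at the mean of $n$ independent draws. We first show that $g$ is concave.

Fix support points $x_1,\dots,x_k$ and a discount $\gamma\ge\max\{1/2,x_1,\dots,x_k\}$. Each term of the sequence $(1-\gamma)\gamma^t$ is at most the sum of the later terms. Greedy expansion therefore gives sets $E_i\subseteq\{1,2,\dots\}$ with $x_i=(1-\gamma)\sum_{t\in E_i}\gamma^t$.

Take states $o,\star,1,\dots,M$, with initial state $o$, zero reward, and actions that name the next state. Policy $\pi_i$ draws a uniform label $j\le M$. It occupies $\star$ at the times in $E_i$ and $j$ at all other times $t\ge1$. By assumption, the objective of the mixture $\sum_ip_i\pi_i$ is concave in $p$. The $n$ labels in a batch are distinct with probability at least $1-n^2/M$, and at most $n$ labeled states contribute to $\Phi$. As $M\to\infty$, the objective thus converges to
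$$\varphi(1-\gamma)+g(p)+n\sum_ip_i\,\varphi\Big(\frac{\gamma-x_i}n\Big).$$
The last term is linear in $p$, so $g$ is concave.

Now fix $z,x_1,\dots,x_k\in(0,1)$ and reals $a_i$ with $\sum_ia_i=0$. Take the second derivative of $g$ in the direction $\sum_ia_i\delta_{x_i}$ at the law $(1-\lambda)\delta_z+\frac\lambda k\sum_i\delta_{x_i}$, and let $\lambda\downarrow0$. This gives
$$\sum_{i,j}a_ia_j\,\varphi\Big(\frac{x_i+x_j+(n-2)z}n\Big)\le0.$$
Apply this inequality to the direction $\sum_ib_i(\delta_{x_i+\theta}-\delta_{x_i})/\theta$, with arbitrary reals $b_i$, and let $\theta\to0$. It follows that the kernel $(v,v')\mapsto-\varphi''(\frac{v+v'}2)$ is positive semidefinite on
$$U_z=\Big(\frac{(n-2)z}n,\frac{(n-2)z+2}n\Big).$$

We use Widder's theorem [21, Chapter VI]: if $f$ is continuous on an open interval and the kernel $f(\frac{v+v'}2)$ is positive semidefinite, then $f$ is the two-sided Laplace transform of a nonnegative measure on that interval. The transform on any open subinterval determines the measure. We obtain a measure $m_z$ representing $-\varphi''$ on $U_z$. Nearby values of $z$ give overlapping intervals, so $m_z$ is locally constant in $z$, and hence constant. Since $z\in U_z$, this one measure represents $-\varphi''$ on all of $(0,1)$. ∎

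### A.7 Proof of Proposition 4.2

Take two states, a uniform initial law, and the actions *stay* and *switch*. Policy $\pi$ chooses one action uniformly and repeats it forever. Policy $\pi'$ chooses uniformly and independently at each step. Both policies, and all their mixtures, have uniform state-action occupancy.

The event $X(1)=1$ has probability $1/4$ under $\pi$ and probability $0$ under $\pi'$. Their functions $L_1$ therefore differ on an interval. By (5) and the strict convexity of $L\mapsto L^n$, the objective $V_n$ is strictly concave along their mixtures, so it is not constant there. ∎

### A.8 Proof of Theorem 4.3

Fix a policy and write $d=d^\pi_P$. We use $\mathrm{KL}\le\log(1+\chi^2)$, Jensen's inequality and $\operatorname{Var}X(s)\le d(s)(1-d(s))$ to get
$$0\le\mathcal H(d)-\mathcal H_n(\pi)=\mathbb E\,\mathrm{KL}(\hat d_n\|d)\le\log\Big(1+\sum_{s:d(s)>0}\frac{\operatorname{Var}X(s)}{n\,d(s)}\Big)\le b:=\log\Big(1+\frac{S-1}n\Big).$$
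Hence $V_\infty(\pi)\le V_n(\pi)+\alpha b\le V_n(\pi_n)+\alpha b\le V_\infty(\pi_n)+\alpha b$.

For the lower bound, take an initial state with two actions. The first leads to an absorbing state with reward $\alpha\log(en)$. The second leads to one of $S-2$ other absorbing states, chosen uniformly. All other rewards are zero. Both objectives depend only on the probability $p$ of the second action.

Suppose a fraction $f$ of a batch takes the second action, and let $\hat H$ be the empirical entropy of the absorbing states reached. Then $\mathcal H(\hat d_n)=h(\gamma)+\gamma\hat H$. If $f=0$, then $\hat H=0$. Otherwise
$$\hat H\le f\log n-(1-f)\log(1-f)<f\log(en).$$
So $V_n(p)-V_n(0)=\alpha\gamma\big(\mathbb E\hat H-p\log(en)\big)<0$ for $p>0$, and every maximizer of $V_n$ has $p=0$. On the other hand, the Gibbs formula gives
$$\max_pV_\infty(p)-V_\infty(0)=\alpha\gamma\max_p\Big\{h(p)+p\log\frac{S-2}{en}\Big\}=\alpha\gamma\log\Big(1+\frac{S-2}{en}\Big).\qquad∎$$
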